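\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ng}{N_{\rm gauss}}
\newcommand{\Nc}{N_{\rm cov}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Bounded Variance Is Not Enough:\\ The Price of Heavy Tails in Stochastic Composite Optimization}
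\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Work on heavy-tailed stochastic optimization suggests that, up to logarithmic factors, noise with a finite covariance is no harder than Gaussian noise with the same covariance. We show that this is false for composite problems. We construct $\mu$-strongly convex problems with condition number one that are solved to accuracy $\eps$ from a single sample under Gaussian noise, while another noise with the same covariance $\Sigma$ forces every method to use $\Omega(\tr\Sigma/(\mu\eps))$ samples. No larger gap is possible. The gap remains unbounded if any fixed number of moments of the noise are Gaussian. We also locate the sample size at which it disappears. In dimension $d$, polynomial gaps occur at Gaussian complexity $d^\nu$ for every rational $\nu\in[0,1)$. Once the Gaussian complexity exceeds $d$, up to the condition number and logarithmic factors, the two complexities agree within a universal constant for every convex regularizer.
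\end{abstract}

\section{Introduction}

A basic question in stochastic optimization is whether light-tailed noise is a real advantage or only a convenience for the analysis. This paper studies the question for the stochastic convex composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $h$ is a known closed convex function and $f$ is a smooth convex function accessed through unbiased stochastic gradients. For a given $h$, we compare the number of samples needed under Gaussian noise with the number needed when only the covariance of the noise is controlled.

Suppose that $\phi$ is $\mu$-strongly convex and the noise has covariance at most $\Sigma$. Stochastic approximation then reaches expected accuracy $\eps$ with $\cO(\tr\Sigma/(\mu\eps))$ samples plus a noise-free term, and it has high-probability guarantees under light tails \cite{GL}. The light-tail assumption has been removed by truncation \cite{NNTJ,Gor} and by combining the proximal point method with robust selection \cite{DDXZ,Liang}. Finer bounds separate the total variance from the variance in a single direction \cite{Das,Zhang}. Together with sub-Gaussian mean estimation in the Euclidean norm \cite{LM1}, these results support the view that two moments are as good as Gaussian tails.

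Our starting point is the paper of Liang \cite{Liang}, which puts forward two ideas about \eqref{eq:prob}: bounded variance can replace sub-Gaussian noise, and proximal steps applied to averaged gradients reduce variance. The bounds in \cite{Liang}, like those in \cite{DDXZ,Gor}, charge for the total variance of the noise, whatever $h$ is. Under Gaussian noise, however, the proximal mapping of $h$ can filter out almost all of this variance. The complexity is then governed by Gaussian widths or local entropies; see \cite{Ney} for constrained least squares and \cite{YY} for linear objectives. We ask whether the two ideas are compatible: can some method retain this reduction when only the covariance is bounded?

For linear $f$, the question is closely related to mean estimation in a general norm. The bounds of Lugosi and Mendelson \cite{LM2} and of Depersin and Lecu\'e \cite{DL} for that problem contain a Rademacher average of the noise, which the covariance does not determine. Bartl and Mendelson \cite{BM} reach Gaussian widths by combining generic chaining with robust estimation. Their theorem concerns transforms of a class of centered functions and does not cover an arbitrary unknown mean. A logarithmic gap between the two noise models is to be expected, since median-of-means needs about $\log d$ samples to control $d$ coordinates at once. To our knowledge, no polynomial gap that holds against all methods was known.

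\paragraph{The construction in a nutshell.}
The unknown solution is a codeword of a Reed--Muller code, that is, the table of a low-degree polynomial over a finite field. The feasible set is the convex hull of the code. There are few codewords, so the projection onto this set removes almost all Gaussian noise. The hard oracle keeps the coordinates on a random hyperplane, rescales them, and sets the others to zero. Coordinates survive pairwise independently, so the covariance is the same as for independent erasures. Yet a product of affine functions vanishes on all hyperplanes seen so far, and adding it to the polynomial moves the solution without changing the data. The algebraic ingredients are classical in secret sharing, local decoding, and the polynomial method \cite{Sha,STV,Dvir}. A link between locally decodable codes and the slow convergence of empirical means appears in \cite{BDG}.

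\paragraph{Contributions.}
Let $\Ng$ and $\Nc$ denote the sample complexities of \eqref{eq:prob} under noise $\mathcal N(0,\sigma^2I_d)$ and under all noises with covariance at most $\sigma^2I_d$, respectively.

First, Theorem~\ref{thm:max} gives problems with $\Ng=1$ and $\Nc=\Theta(d\sigma^2/(\mu\eps))$, where the last quantity is arbitrarily large. Thus the entire benefit of the proximal mapping can be lost. The theorem also gives an unbounded gap for noise whose first $r$ moments are exactly Gaussian, for any $r$.

Second, Theorem~\ref{thm:dim} gives, for every rational $\nu\in[0,1)$, problems with
\[
\Ng=\cO(d^{\nu}\log d),\qquad \Nc=\Omega\big(d^{(1+\nu)^2/4}\big).
\]
The second exponent exceeds the first by $(1-\nu)^2/4$. For $\nu=0$, the comparison is $\log d$ against $d^{1/4}$.

Third, Theorem~\ref{thm:upper} shows that the range $\nu<1$ is sharp. For every $h$ and every failure probability $p\le1/128$,
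\[
\Nc=\cO\big(\Ng+\sqrt{d\,\Ng}+\cE\big),
\]
where $\cE$ depends only logarithmically on $\sigma$. When $\Ng\ge d+\cE$, both complexities equal an explicit geometric functional of $h$ up to universal constants.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} fixes the assumptions and the complexity measures. Section~\ref{sec:RM} builds the hard instances. Section~\ref{sec:gauss} studies the Gaussian complexity of a general regularizer. Section~\ref{sec:CSS} analyzes the subroutine behind the upper bound. Section~\ref{sec:result} states and proves the three theorems, and Section~\ref{sec:concl} discusses what remains open. Appendix~\ref{sec:tech} contains the probabilistic tools.

\subsection{Basic notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, $h^*$ for the conjugate of $h$, and $\iota_A$ for the function that is $0$ on $A$ and $+\infty$ elsewhere. A point $x$ is an $\eps$-solution if $\phi(x)-\phi_*\le\eps$. Constants in $\cO$, $\Omega$, and $\Theta$ are universal unless stated otherwise.

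Throughout, $Z\sim\mathcal N(0,I_d)$. The Gaussian width of a bounded set $A$ is $w(A):=\E\sup_{x\in A}\inner{Z}{x}$. Comparing $A$ with a segment and with a ball gives
\begin{equation}\label{eq:wd}
\diam (A)/\sqrt{2\pi}\le w(A)\le\sqrt d\,\diam(A).
\end{equation}
A random vector $\zeta$ is $\sigma^2$-sub-Gaussian if $\E\exp\inner{\zeta}{v}\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

\section{Problem Setting and Main Results}\label{sec:setting}

We impose the following conditions on \eqref{eq:prob}:
\begin{itemize}
\item[(A1)] $h$ is proper, closed, and convex, and $D:=\diam(\dom h)\in(0,\infty)$;
\item[(A2)] $f:\R^d\to\R$ is convex and $\nabla f$ is $L$-Lipschitz, where $L\ge0$;
\item[(A3)] a query at $x\in\dom h$ returns $s(x,\xi)$ for a fresh independent sample $\xi$, where $\E[s(x,\xi)]=\nabla f(x)$ and the covariance of $s(x,\xi)$ is at most $\sigma^2I_d$, with $\sigma>0$.
\end{itemize}
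Here $\sigma^2$ bounds the variance in each direction, so the total variance is at most $d\sigma^2$. If the smooth part is $\mu$-strongly convex with condition number $\kappa$, as in \cite{Liang}, we move $\mu\|\cdot\|^2/2$ into $h$. Then $h$ is $\mu$-strongly convex and $L/\mu=\kappa-1$. In particular, condition number one corresponds to $L=0$.

A method knows $(h,L,\sigma,\eps,p)$. It may randomize and choose its queries adaptively, and its computations are not restricted. Let $\Nc(\eps,p)$ be the least $N\ge1$ such that some method with at most $N$ queries returns an $\eps$-solution with probability at least $1-p$ for every $f$ and every oracle satisfying (A2) and (A3). Define $\Ng(\eps,p)$ in the same way, using only the oracle $\nabla f(x)+\sigma Z$. Clearly $\Ng\le\Nc$.

The geometry of $h$ enters through the sublevel sets of its linear tilts,
\[
\psi_\theta(x):=h(x)-\inner{\theta}{x}+h^*(\theta)\ge0,\qquad S_\theta(\delta):=\{x:\psi_\theta(x)\le\delta\}.
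\]
When $\theta$ is a subgradient of $h$, the function $\psi_\theta$ is a Bregman divergence of $h$, of the kind used to analyze the probability booster in \cite{Liang}. Define
\begin{gather*}
W(\delta):=\sup_{\theta\in\R^d} w(S_\theta(\delta)),\qquad R(\delta):=\sup_{\theta\in\R^d}\diam (S_\theta(\delta)),\\
\cG(\eps,p):=\frac{\sigma^2}{\eps^2}\left[W(\eps)^2+R(\eps)^2\log\frac1p\right].
\end{gather*}
If $h$ is $\mu$-strongly convex, then $S_\theta(\eps)$ lies in a ball of radius $\sqrt{2\eps/\mu}$, and hence
\begin{equation}\label{eq:sc}
W(\eps)^2\le 2d\eps/\mu,\qquad R(\eps)^2\le8\eps/\mu.
\end{equation}
In this case $\cG=\cO(\sigma^2[d+\log(1/p)]/(\mu\eps))$, and $\cG$ can be far smaller. Theorem~\ref{thm:upper} shows that $\cG$ describes both complexities when it is large compared with the dimension. Theorems~\ref{thm:max} and~\ref{thm:dim} show that below the dimension, $\Nc$ can be much larger than $\Ng$.

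\section{Reed--Muller Instances}\label{sec:RM}

This section constructs the hard instances and bounds their complexity from both sides.

Let $q\ge8$ be a power of two and $\F$ the field with $q$ elements. Fix a nontrivial additive character $\chi:\F\to\{-1,1\}$. Let $n\ge1$ and $1\le m\le q/8$ be integers, set $d=q^n$, and index the coordinates of $\R^d$ by $u\in\F^n$. Let $\cP$ be the $\F$-vector space of polynomials in $n$ variables of total degree at most $m$. Then
\begin{equation}\label{eq:dimP}
\frac{(m+1)^n}{n!}\le\dim\cP=\binom{m+n}{n}\le(m+1)^n.
\end{equation}
For $g\in\cP$, define the unit vector $\theta_g(u):=\chi(g(u))/\sqrt d$, and let $X:=\mathrm{conv}\{\theta_g:g\in\cP\}$. Our instances are
\begin{equation}\label{eq:inst}
h(x)=\tfrac12\|x\|^2+\iota_X(x),\qquad f_g(x)=-\inner{\theta_g}{x}.
\end{equation}
They satisfy $\mu=1$, $L=0$, $D\le2$, and $\phi(x)-\phi_*=\|x-\theta_g\|^2/2$ on $X$. The oracles have the form $s(x,\xi)=-\xi$ with $\E[\xi]=\theta_g$, so each query discloses the whole sample.

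For integers $c,e\ge1$, let $T(c,e)\subset\F^n$ be the common zero set of $c$ independent, uniformly random polynomials of degree at most $e$. Consider a family of oracles indexed by $g\in\cP$. We say that it \emph{reveals only} a random set $T$ if $\xi$ is a fixed function of $T$, the restriction of $g$ to $T$, and auxiliary randomness, where the joint law of $T$ and the auxiliary randomness does not depend on $g$.

The main result of the section is the following.

\begin{proposition}\label{prop:RM}
The instances \eqref{eq:inst} have the following properties.
\begin{itemize}
\item[(a)] If $\xi-\theta_g$ is $\sigma^2$-sub-Gaussian, then the projection onto $X$ of the mean of $N$ samples is a $\frac14$-solution with probability at least
\[
1-\exp\left((m+1)^n\log q-\frac{N}{32\sigma^2}\right).
\]
\item[(b)] Suppose that the oracles reveal only $T(c,e)$, and that
\begin{equation}\label{eq:cases}
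c=1,\ \ N\le \frac me,\qquad\text{or}\qquad e=1,\ \ c<n,\ \ N\le\frac{(m+1)^c}{8\,n!}.
\end{equation}
Then, for every method with $N$ queries, there is $g\in\cP$ for which it returns a $\frac14$-solution with probability at most $3/8$.
\end{itemize}
\end{proposition}

We prove the proposition after three lemmas. The first supplies oracles that reveal little although their low-order moments are benign.

\begin{lemma}\label{lem:oracles}
For all $c,e\ge1$, the following unbiased oracles exist:
\begin{itemize}
\item[(a)] oracles that reveal only $T(c,1)$ and have covariance exactly $d^{-1}(q^c-1)I_d$;
\item[(b)] oracles that reveal only $T(1,e)$ and such that any $e+1$ coordinates of $\xi-\theta_g$ are independent $\mathcal N(0,\sigma_0^2)$ variables, where $\sigma_0^2\le q^2/d$ depends only on $q$ and $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $e+1$ distinct points of $\F^n$, a product of $e$ affine functions can be chosen to equal one at any prescribed point among them and zero at the others. Evaluation at these points is therefore a surjective linear map on the polynomials of degree at most $e$. Hence the events $\{u\in T(c,e)\}$ are $(e+1)$-wise independent, and each has probability $q^{-c}$.

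(a) Draw $T=T(c,1)$. Set $\xi(u)=q^c\theta_g(u)$ for $u\in T$ and $\xi(u)=0$ otherwise. The coordinates are pairwise independent, with means $\theta_g(u)$ and variances $(q^c-1)/d$.

(b) Choose $b>0$ with $\Prob(|Z_1|\le b)=1/q$. Since $\Prob(|Z_1|\le b)\le b$, we have $b\ge1/q$. Let $\varphi_\pm$ be the densities of $\mathcal N(\pm b,1)$. Then $\int(\varphi_+-\varphi_-)_+=1/q$, so
\[
\varphi_+=\frac1q\varrho_1+\Big(1-\frac1q\Big)\varrho_0,\qquad
\varrho_1:=q(\varphi_+-\varphi_-)_+,\quad \varrho_0:=\frac{\min\{\varphi_+,\varphi_-\}}{1-1/q}.
\]
Both $\varrho_0$ and $\varrho_1$ are densities, and $\varrho_0$ is even. Draw $T=T(1,e)$. Given $T$, draw independent variables $Y_u$ with density $\varrho_1$ for $u\in T$ and $\varrho_0$ for $u\notin T$. Unconditionally, the $Y_u$ are $(e+1)$-wise independent with law $\mathcal N(b,1)$. Set
\[
\xi(u)=\theta_g(u)Y_u/b\quad(u\in T),\qquad \xi(u)=Y_u/(b\sqrt d)\quad(u\notin T).
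\]
These oracles reveal only $T$. Because $\varrho_0$ is even, $\xi$ has the same law as $(\theta_g(u)Y_u/b)_u$. The claim follows with $\sigma_0^2=1/(b^2d)$.
\end{proof}

The next lemma finds a direction in $\cP$ that the samples do not see.

\begin{lemma}\label{lem:vanish}
Assume \eqref{eq:cases}, and let $T_1,\dots,T_N$ be independent copies of $T(c,e)$. With probability at least $7/8$, some nonconstant $v\in\cP$ vanishes on $T_1\cup\dots\cup T_N$.
\end{lemma}

\begin{proof}
It suffices to find a nonzero $v$. Indeed, if it is constant, then all the sets are empty and we can use $v(u)=u_1$ instead.

In the first case, let $v$ be the product of the $N$ polynomials defining the sets. Its degree is at most $Ne\le m$. It is zero only if one of its factors is zero, which has probability at most $Nq^{-n-1}\le1/8$.

In the second case, each $T_i$ is empty or an affine subspace of some dimension $j\ge n-c$. In affine coordinates on this subspace, the restriction of $v\in\cP$ has at most $(m+1)^j$ coefficients. Since $m+1\le q$, we can force $v$ to vanish on $T_i$ by at most
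\[
(m+1)^j\le(m+1)^{n-c}\,|T_i|/q^{n-c}
\]
homogeneous linear conditions. As $\E|T_i|=q^{n-c}$, the expected total number of conditions is at most $N(m+1)^{n-c}$. By \eqref{eq:dimP} and \eqref{eq:cases}, this is at most $\dim\cP/8$. Markov's inequality shows that with probability at least $7/8$ there are fewer than $\dim\cP$ conditions, in which case a nonzero solution exists.
\end{proof}

The last lemma shows that no output is accurate for many instances along such a direction.

\begin{lemma}\label{lem:list}
Let $g,v\in\cP$ with $v$ nonconstant, and let $x\in\R^d$. Then the set $A:=\{\alpha\in\F:\|x-\theta_{g+\alpha v}\|^2\le1/2\}$ has at most $2m$ elements.
\end{lemma}

\begin{proof}
Assume $A\ne\emptyset$, and let $\bar\theta$ be the average of $\theta_{g+\alpha v}$ over $\alpha\in A$. These are unit vectors, and their average minimizes the mean squared distance to them. Hence $1-\|\bar\theta\|^2\le1/2$.

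Define $\hat A(y):=|A|^{-1}\sum_{\alpha\in A}\chi(\alpha y)$ for $y\in\F$. Then $\bar\theta(u)=\theta_g(u)\hat A(v(u))$, and orthogonality of characters gives $\sum_y\hat A(y)^2=q/|A|$. For each $y$, the polynomial $v-y$ is nonzero and has degree at most $m$. By the Schwartz--Zippel lemma, it vanishes on at most a fraction $m/q$ of $\F^n$. Therefore
\[
\frac12\le\|\bar\theta\|^2=\frac1d\sum_{u\in\F^n}\hat A(v(u))^2\le\frac mq\sum_{y\in\F}\hat A(y)^2=\frac m{|A|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:RM}]
(a) Write the sample mean as $\theta_g+\zeta$, and let $\hat x$ be its projection onto $X$. The optimality condition of the projection gives
\begin{equation}\label{eq:proj}
\|\hat x-\theta_g\|^2\le\inner{\zeta}{\hat x-\theta_g}\le\max_{g'\in\cP}\inner{\zeta}{\theta_{g'}-\theta_g}.
\end{equation}
Each variable in the maximum is $(4\sigma^2/N)$-sub-Gaussian, so it exceeds $1/2$ with probability at most $\exp(-N/(32\sigma^2))$. A union bound and \eqref{eq:dimP} prove the claim.

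(b) Draw $g$ uniformly from $\cP$. Condition on $T_1,\dots,T_N$, on the auxiliary randomness of the oracles, and on the randomness of the method. The polynomial $g$ is still uniform. Suppose that $v$ as in Lemma~\ref{lem:vanish} exists, and partition $\cP$ into the cosets $\{g+\alpha v:\alpha\in\F\}$. All $q$ members of a coset produce the same samples, and hence the same output. By Lemma~\ref{lem:list}, this output is a $\frac14$-solution for at most $2m\le q/4$ of them. The average success probability is therefore at most $1/4+1/8$.
\end{proof}

\section{Gaussian Complexity of a Regularizer}\label{sec:gauss}

This section returns to a general $h$ satisfying (A1). Its main result lets us compare an upper bound stated in terms of $\cG$ with the true Gaussian complexity. When $h$ is an indicator function, a related bound on the expected error appears in \cite{YY}.

\begin{proposition}\label{prop:gauss}
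For all $\eps>0$ and $p\in(0,1/128]$, we have $\Ng(\eps,p)\ge\cG(\eps,p)/3000$.
\end{proposition}

The proof is given at the end of the section. For each $\theta$, fix a point $x_\theta$ with $\psi_\theta(x_\theta)=0$, and define
\begin{align*}
\Phi_\theta(z)&:=h^*(\theta+z)-h^*(\theta)-\inner{z}{x_\theta}=\max_x\{\inner{z}{x-x_\theta}-\psi_\theta(x)\},\\
\Lambda_{\theta,\delta}(z)&:=\max\{\inner{z}{x-x_\theta}:x\in S_\theta(\delta)\}.
\end{align*}
The function $\Phi_\theta$ is convex and nonnegative, and $\Phi_\theta(0)=0$. The function $\Lambda_{\theta,\delta}$ is Lipschitz with constant $\diam(S_\theta(\delta))$, and $\E[\Lambda_{\theta,\delta}(Z)]=w(S_\theta(\delta))$.

\begin{lemma}\label{lem:basic}
For all $\theta,z,u,v\in\R^d$ and $\delta\ge\eps>0$:
\begin{itemize}
\item[(a)] $\Phi_\theta(z)\ge\Lambda_{\theta,\delta}(z)-\delta$ and $\Lambda_{\theta,\delta}(z)\le(\delta/\eps)\Lambda_{\theta,\eps}(z)$;
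\item[(b)] if $\Lambda_{\theta,\delta}(z)\le\delta$, then $\Phi_\theta(z)\le\delta$;
\item[(c)] if $S_{\theta+u+v}(\eps)$ meets $S_{\theta+u-v}(\eps)$, then $\Phi_\theta(u+v)+\Phi_\theta(u-v)\le2\Phi_\theta(u)+2\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first inequality follows from the definitions. The second holds because $x\in S_\theta(\delta)$ implies $x_\theta+(\eps/\delta)(x-x_\theta)\in S_\theta(\eps)$.

(b) By (a), we have $\inner{z}{x-x_\theta}\le\max\{\delta,\psi_\theta(x)\}$ for all $x\in\dom h$.

(c) A point $x$ lies in $S_{\theta+z}(\eps)$ exactly when $\Phi_\theta(z)\le\inner{z}{x-x_\theta}-\psi_\theta(x)+\eps$. Add these inequalities for $z=u\pm v$.
\end{proof}

The next lemma shows that $W$ and $R$ grow at most like a square root, even without strong convexity. It will make the stage costs of our method summable.

\begin{lemma}\label{lem:scale}
For $\delta\ge\eps>0$, we have $R(\delta)\le6\sqrt{\delta/\eps}\,R(\eps)$ and $W(\delta)\le1500\sqrt{\delta/\eps}\,W(\eps)$.
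\end{lemma}

\begin{proof}
Both $R(\eps)$ and $W(\eps)$ are positive since $D>0$. Let $\|z\|=\eps/R(\eps)$. Lemma~\ref{lem:basic}(b) gives $h^*(\theta+z)+h^*(\theta-z)-2h^*(\theta)\le2\eps$ for every $\theta$. For an integer $j\ge1$, sum this inequality at the points $\theta+iz$, $|i|<j$, with weights $j-|i|$. For $x,y\in S_\theta(\delta)$, we obtain
\[
j\inner{z}{x-y}-2\delta\le\Phi_\theta(jz)+\Phi_\theta(-jz)\le2j^2\eps.
\]
Taking $z$ in the direction of $x-y$ and $j=\lceil\sqrt{\delta/\eps}\rceil$ proves the first claim.

Now set $\rho=\eps/(2W(\eps))$, and let $\delta'\ge\eps$. By Lemma~\ref{lem:basic}(a), the variable $\Lambda_{\theta,\delta'}(\rho Z)$ has mean at most $\delta'/2$. By the first claim and \eqref{eq:wd}, it is Lipschitz in $Z$ with constant $\rho R(\delta')\le3\sqrt{2\pi\eps\delta'}$. Gaussian concentration and Lemma~\ref{lem:basic}(b) yield
\[
\Prob(\Phi_\theta(\rho Z)>\delta')\le\exp(-\delta'/(144\pi\eps)).
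\]
Integrating, we get $\E[h^*(\theta+\rho Z)]-h^*(\theta)=\E[\Phi_\theta(\rho Z)]\le500\eps$ for every $\theta$. Applying this bound to $j$ successive independent Gaussian increments gives
\[
\sqrt j\,\rho\,w(S_\theta(\delta))-\delta\le\E[\Phi_\theta(\sqrt j\,\rho Z)]\le500j\eps.
\]
The choice $j=\lceil\delta/\eps\rceil$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Fix $\theta$ and a successful method with $N$ queries. For $f(x)=-\inner{\theta+z}{x}$, the data amount to $N$ independent draws from $\mathcal N(z,\sigma^2I_d)$, and the set of $\eps$-solutions is $S_{\theta+z}(\eps)$.

We first treat the width $w:=w(S_\theta(\eps))$. Draw $z\sim\mathcal N(0,\rho^2I_d)$ with $\rho^2=\sigma^2/(15N)$. The posterior mean $u$ of $z$ has law $\mathcal N(0,\rho^2I_d/16)$, and $v:=z-u$ is symmetric and independent of the data. Hence, with probability at least $1-2p$, the output lies in both $S_{\theta+u+v}(\eps)$ and $S_{\theta+u-v}(\eps)$. On this event, Lemma~\ref{lem:basic}(c) and convexity give
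\begin{equation}\label{eq:exch}
\Phi_\theta(z)\le2\Phi_\theta(u)+2\eps\le\tfrac12\Phi_\theta(4u)+2\eps.
\end{equation}
The Gaussian pair $(z,4u)$ is exchangeable. Thus the event $\{\Phi_\theta(z)\ge\Phi_\theta(4u),\ \Phi_\theta(z)>4\eps\}$ has probability at least $\Prob(\Phi_\theta(z)>4\eps)/2$. This event contradicts \eqref{eq:exch}, so
\[
\Prob(\Lambda_{\theta,\eps}(z)>5\eps)\le\Prob(\Phi_\theta(z)>4\eps)\le4p\le1/32.
\]
On the other hand, $\Lambda_{\theta,\eps}(z)$ has mean $\rho w$. Its variance is at most $2\pi\rho^2w^2$ by the Gaussian Poincar\'e inequality and \eqref{eq:wd}. By Cantelli's inequality, it exceeds $\rho w/2$ with probability at least $1/(1+8\pi)>1/32$. Therefore $\rho w\le10\eps$, that is, $N\ge\sigma^2w^2/(1500\eps^2)$.

For the diameter, take distinct $x,y\in S_\theta(\eps)$ and set $z=5\eps(x-y)/\|x-y\|^2$. Then $\Phi_\theta(z)+\Phi_\theta(-z)\ge3\eps$, so $S_{\theta+z}(\eps)$ and $S_{\theta-z}(\eps)$ are disjoint by Lemma~\ref{lem:basic}(c). The method thus tests $z$ against $-z$ with both error probabilities at most $p$. The Bretagnolle--Huber inequality gives $2N\|z\|^2/\sigma^2\ge\log(1/(4p))\ge\frac12\log(1/p)$. Hence $N\ge\sigma^2\|x-y\|^2\log(1/p)/(100\eps^2)$. Taking suprema and averaging the two lower bounds completes the proof.
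\end{proof}

\section{Chained Subproblem Solver}\label{sec:CSS}

This section presents the chained subproblem solver (CSS). It represents the domain by finitely many atoms obtained from generic chaining, and it truncates each stochastic gradient separately along each atom. Robust estimation along a chain is the idea of \cite{BM}, and truncation around a reference gradient is used in \cite{NNTJ}. The weights are updated by composite mirror descent \cite{DSST} with a multi-scale entropy as in \cite{BDHN}.

The input consists of a function $h$ satisfying (A1), a reference gradient $g\in\R^d$, scalars $\ell\ge1$ and $\omega\ge\sigma$, and an integer $I\ge1$. With $C_0$ as in Lemma~\ref{lem:atoms}, set
\begin{equation}\label{eq:gamma}
\gamma:=C_0\big[w(\dom h)+\sqrt\ell\,\diam(\dom h)\big],\qquad r:=\gamma/\sqrt I,\qquad\eta:=\omega r.
\end{equation}
Fix $x_0\in\dom h$. Lemma~\ref{lem:atoms} provides finitely many vectors $v_i$ and numbers $a_i\ge\ell$ such that
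\begin{equation}\label{eq:atoms}
\sum_i\exp(-a_i)\le\exp(-\ell),\qquad a_i\|v_i\|^2\le\gamma^2,
\end{equation}
and every $x\in\dom h$ is within distance $r$ of $x_0+v(\lam)$ for some $\lam\in\Delta$. Here $v(\lam):=\sum_i\lam_iv_i$ and $\Delta:=\{\lam\ge0:\sum_i\lam_i\le1\}$. Define the truncation levels $\tau_i:=I\eta/a_i$ and the functions
\begin{align}
H(\lam)&:=\iota_\Delta(\lam)+\min_x\{h(x)+\inner gx:\|x-x_0-v(\lam)\|\le r\},\label{eq:H}\\
V(\lam,\lam')&:=\sum_i\tau_i\Big(\lam_i\log\frac{\lam_i}{\lam_i'}-\lam_i+\lam_i'\Big),\nonumber
\end{align}
where the logarithmic term is zero if $\lam_i=0$. The function $H$ is proper, closed, and convex.

\begin{algorithm}[H]
\caption{Chained Subproblem Solver, CSS$(h,g,\ell,\omega,I)$}\label{alg:CSS}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\lam^0_i=\exp(-a_i)$ and $c^0_i=0$ for all $i$.
\FOR{$t=1,\dots,I$}
\STATE {\bf Step 1.} Compute $\lam^t=\argmin_\lam\{\inner{c^{t-1}}{\lam}+H(\lam)+V(\lam,\lam^{t-1})\}$, and let $x_t$ attain the minimum in \eqref{eq:H} for $\lam=\lam^t$;
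\STATE {\bf Step 2.} Query $s_t=s(x_t,\xi_t)$, and let $c^t_i$ be the projection of $\inner{s_t-g}{v_i}$ onto $[-\tau_i,\tau_i]$.
\ENDFOR
\STATE \textbf{Output:} $\bar x=I^{-1}\sum_{t=1}^I x_t$ and a minimizer $\hat g$ of
\[
J(y):=\max\Big\{r\|y-g\|,\ \max_i|\inner{y-g}{v_i}-\bar c_i|\Big\},\qquad\text{where }\bar c:=\frac1I\sum_{t=1}^Ic^t.
\]
\end{algorithmic}
\end{algorithm}

For the analysis, let
\[
b_t:=\nabla f(x_t)-g,\qquad M_t:=1+\frac{\|b_t\|^2}{\omega^2},\qquad M:=\frac1I\sum_{t=1}^IM_t,\qquad\bar g:=\frac1I\sum_{t=1}^I\nabla f(x_t).
\]
The main result of the section bounds a primal-dual gap and the error of $\hat g$.

\begin{proposition}\label{prop:CSS}
With probability at least $1-3\exp(-\ell)$, all $x,x'\in\dom h$ satisfy
\begin{align}
\frac1I\sum_{t=1}^I\big[\inner{\nabla f(x_t)}{x_t-x}+h(x_t)-h(x)\big]&\le11M\eta,\label{eq:gap}\\
|\inner{\hat g-\bar g}{x-x'}|&\le18M\eta.\label{eq:dual}
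\end{align}
\end{proposition}

The proof combines a deterministic regret bound with a concentration estimate. Both involve the quantity $Q_t:=\sum_i\lam^t_i(c^t_i)^2/\tau_i$.

\begin{lemma}\label{lem:regret}
For every $\lam\in\dom H$,
\[
\sum_{t=1}^I\big[\inner{c^t}{\lam^t-\lam}-Q_t+H(\lam^t)-H(\lam)\big]\le2I\eta.
\]
\end{lemma}

\begin{proof}
The entropy has slope $-\infty$ at zero. Hence a coordinate of $\lam^t$ vanishes only if it vanishes on all of $\dom H$, and such coordinates do not affect the inequalities below. For $0\le t<I$, optimality of $\lam^{t+1}$ along the segment toward $\lam$ gives the three-point inequality
\begin{equation}\label{eq:three}
\inner{c^t}{\lam^{t+1}-\lam}+H(\lam^{t+1})-H(\lam)\le V(\lam,\lam^t)-V(\lam,\lam^{t+1})-V(\lam^{t+1},\lam^t).
\end{equation}
For every $\lam'\ge0$, coordinatewise maximization and $|c_i^t|\le\tau_i$ give
\begin{equation}\label{eq:stab}
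\inner{c^t}{\lam^t-\lam'}-V(\lam',\lam^t)\le\sum_i\tau_i\lam^t_i\Big[\exp\Big(-\frac{c^t_i}{\tau_i}\Big)-1+\frac{c^t_i}{\tau_i}\Big]\le Q_t.
\end{equation}
Add \eqref{eq:three} for $0\le t<I$, \eqref{eq:stab} with $\lam'=\lam^{t+1}$ for $1\le t<I$, and \eqref{eq:stab} with $\lam'=\lam$ for $t=I$. This bounds the sum in the lemma by $V(\lam,\lam^0)$. Finally, \eqref{eq:atoms} and $a_i\ge1$ give $V(\lam,\lam^0)\le\sum_i\tau_i[\lam_ia_i+\exp(-a_i)]\le2I\eta$.
\end{proof}

\begin{lemma}\label{lem:conc}
With probability at least $1-3\exp(-\ell)$,
\begin{align}
\max_i|\bar c_i-\inner{\bar g-g}{v_i}|&\le\tfrac94M\eta,\label{eq:c1}\\
\frac1I\sum_{t=1}^I\big[\inner{b_t}{v(\lam^t)}-\inner{c^t}{\lam^t}+Q_t\big]&\le\tfrac{21}4M\eta.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the history before $\xi_t$ is drawn. By (A3), \eqref{eq:atoms}, and $\omega\ge\sigma$,
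\[
\E_t[\inner{s_t-g}{v_i}^2]\le M_t\omega^2\gamma^2/a_i=M_t\tau_i\eta.
\]
Since $(|y|-\tau_i)_+\le y^2/(4\tau_i)$ for all $y\in\R$, it follows that
\begin{equation}\label{eq:mom}
|\E_t[c^t_i]-\inner{b_t}{v_i}|\le M_t\eta/4,\qquad\E_t[(c^t_i)^2]\le M_t\tau_i\eta.
\end{equation}
Apply Lemma~\ref{lem:mart} to $Y_t=\pm c^t_i/\tau_i$ with $a=a_i$, and multiply by $\tau_i/I$. By \eqref{eq:mom}, the $i$-th term in \eqref{eq:c1} is at most $M\eta/4+M\eta+\eta$, except with probability $2\exp(-a_i)$. As $M\ge1$, a union bound shows that \eqref{eq:c1} fails with probability at most $2\exp(-\ell)$.

Next, let $\tau:=I\eta/\ell\ge\max_i\tau_i$ and $Y_t:=(Q_t-\inner{c^t}{\lam^t})/(2\tau)$. Then $|Y_t|\le\sum_i\lam_i^t|c_i^t|/\tau\le1$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
2\tau\,\E_t[Y_t]\le-\inner{b_t}{v(\lam^t)}+\tfrac54M_t\eta,\qquad2\tau\,\E_t[Y_t^2]\le2M_t\eta.
\]
Apply Lemma~\ref{lem:mart} with $a=\ell$, and multiply by $2\tau/I$. Except with probability $\exp(-\ell)$, the left side of \eqref{eq:c2} is at most $\frac{13}4M\eta+2\eta$.
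\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CSS}]
Assume \eqref{eq:c1} and \eqref{eq:c2}. Given $x\in\dom h$, choose $\lam\in\Delta$ with $\|x-x_0-v(\lam)\|\le r$. Then $H(\lam)\le h(x)+\inner gx$ and $H(\lam^t)=h(x_t)+\inner g{x_t}$. Consequently,
\[
\inner{\nabla f(x_t)}{x_t-x}+h(x_t)-h(x)\le\inner{b_t}{v(\lam^t)-v(\lam)}+H(\lam^t)-H(\lam)+2r\|b_t\|.
\]
Note that $2r\|b_t\|\le M_t\eta$. Average over $t$, and use \eqref{eq:c2}, \eqref{eq:c1}, and Lemma~\ref{lem:regret}. The result is at most $(\frac{21}4+\frac94+2+1)M\eta$, which proves \eqref{eq:gap}.

By \eqref{eq:c1} and $r\|\bar g-g\|\le M\eta/2$, we have $J(\hat g)\le J(\bar g)\le\frac94M\eta$. Thus $r\|\hat g-\bar g\|$ and all $|\inner{\hat g-\bar g}{v_i}|$ are at most $\frac92M\eta$. The representation of $x$ gives $|\inner{\hat g-\bar g}{x-x_0}|\le9M\eta$, and \eqref{eq:dual} follows.
\end{proof}

\section{Separation Results and Sample Complexity}\label{sec:result}

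This section proves the three main theorems. We begin with the separation in its dimension-free form.

\begin{theorem}\label{thm:max}
Let $q\ge16$ be a power of two. Consider the instances \eqref{eq:inst} with $n=2\log_2q$, $m=q/8$, and $d=q^n$, and let $\eps=1/4$.
\begin{itemize}
\item[(a)] Under any $(q^2/d)$-sub-Gaussian noise, the projection of a single sample onto $X$ is an $\eps$-solution with probability at least $1-\exp(-\sqrt d)$.
\item[(b)] There are unbiased oracles with covariance exactly $\Sigma=d^{-1}(q-1)I_d$ such that every method with at most $q/8$ queries fails with probability at least $5/8$ on some instance.
\item[(c)] For every integer $r\ge2$, there are oracles whose noise has the same mixed moments up to order $r$ as $\mathcal N(0,\sigma_0^2I_d)$, where $\sigma_0^2\le q^2/d$, such that every method with at most $q/(8(r-1))$ queries fails with probability at least $5/8$ on some instance.
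\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $m+1\le q/4$, $4^n=q^4$, and $64\log q\le q^2$. Hence
\[
(m+1)^n\log q\le d\,q^{-4}\log q\le d/(64q^2).
\]
By Proposition~\ref{prop:RM}(a) with $N=1$, the failure probability is at most $\exp(-d/(64q^2))$. The claim follows since $\sqrt d\ge q^4\ge64q^2$.

(b) Use Lemma~\ref{lem:oracles}(a) and the first case of Proposition~\ref{prop:RM}(b), with $c=e=1$.

(c) Use Lemma~\ref{lem:oracles}(b) and the same case of Proposition~\ref{prop:RM}(b), with $e=r-1$. A mixed moment of order at most $r$ involves at most $r$ coordinates, so it is Gaussian.
\end{proof}

Part (a) covers the Gaussian noises whose moments are matched in (b) and (c). In (b), we have $\tr\Sigma/(\mu\eps)=4(q-1)$, so more than $\tr\Sigma/(32\mu\eps)$ samples are necessary. At a fixed confidence level this is the largest possible order. Indeed, for any $\mu$-strongly convex $h$ and linear $f$, the function $h^*$ is $(1/\mu)$-smooth, so minimizing the average of $N$ sample objectives has expected gap at most $\tr\Sigma/(2\mu N)$. In (c), the order $r$ may be much larger than $\log d=\cO(\log^2q)$. For example, $r=\lceil\sqrt q\rceil$ still forces $\Omega(\sqrt q)$ samples.

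The second theorem measures the gap in terms of the dimension.

\begin{theorem}\label{thm:dim}
Let $\nu\in[0,1)$ be rational. For infinitely many $d$, there exist $\sigma>0$ and a $1$-strongly convex $h$ on $\R^d$ with $D\le2$ such that, for $L=0$ and all $p\in[\exp(-\sqrt d),1/2]$,
\[
\Ng(\tfrac14,p)=\cO(d^\nu\log d),\qquad\Nc(\tfrac14,p)=\Omega\big(d^{(1+\nu)^2/4}\big).
\]
The constants depend only on $\nu$.
\end{theorem}

\begin{proof}
Write $\beta:=(1+\nu)/2=c/n$ with integers $1\le c<n$. Let $q$ be a large power of two and $m=\lfloor q^\beta\rfloor$, so that $m\le q/8$. Use the instances \eqref{eq:inst} with $\sigma^2=(q^c-1)/d\le d^{\beta-1}$. Since $(m+1)^n\le2^nd^\beta$ and $\log(1/p)\le d^\beta$, Proposition~\ref{prop:RM}(a) shows that
\[
N=\cO(\sigma^2d^\beta\log d)=\cO(d^\nu\log d)
\]
Gaussian samples suffice for the functions $f_g$.

The same order suffices for every linear $f=-\inner\theta\cdot$, as the definition of $\Ng$ requires. If the sample mean is $\theta+\zeta$, its projection $\hat x$ onto $X$ minimizes $\phi-\inner\zeta\cdot$. Hence $\phi(\hat x)-\phi_*\le2\max_g|\inner{\zeta}{\theta_g}|$. This exceeds $1/4$ with probability at most $2|\cP|\exp(-N/(128\sigma^2))$.

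For the lower bound, use Lemma~\ref{lem:oracles}(a) and the second case of Proposition~\ref{prop:RM}(b). They give $\Nc\ge(m+1)^c/(8\,n!)\ge d^{\beta^2}/(8\,n!)$.
\end{proof}

\begin{remark}
The construction also applies to mean estimation in general norms \cite{LM2,DL}. Take $\nu=0$ and the norm $\|z\|_X:=\max\{\max_g|\inner z{\theta_g}|,\|z\|/\sqrt d\}$. By \eqref{eq:proj}, an estimate of $\theta_g$ with error at most $1/4$ in this norm yields a $\frac14$-solution. So for some $N=\Theta(d^{1/4})$, every estimator has error above $1/4$ with probability at least $5/8$ on some distribution with covariance $\sigma^2I_d$. The Gaussian rate is $\sigma\,\E\|Z\|_X/\sqrt N=\cO(d^{-1/8}\sqrt{\log d})$. No estimator therefore attains the Gaussian rate in all norms under a covariance assumption alone, even up to logarithmic factors.
\end{remark}

We now turn to the upper bound. Algorithm~\ref{alg:CLM} calls CSS in stages and shrinks the domain after each call. Let
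\[
K:=\max\left\{1,\left\lceil\log_2\frac{d(\sigma D+LD^2)}{\eps}\right\rceil\right\},\qquad\delta_k:=2^{K-k}\eps,\qquad\ell_k:=\log\frac{8(K-k)^2}{p},
\]
and let $C_1$ be the constant in Lemma~\ref{lem:LM}.

\begin{algorithm}[H]
\caption{Chained Localization Method, CLM$(y_0,\eps,p)$}\label{alg:CLM}
\begin{algorithmic}
\STATE \textbf{Input:} A point $y_0\in\dom h$. Set $h_0=h$.
\FOR{$k=0,\dots,K-1$}
\STATE {\bf Step 1.} Let $\gamma_k$ be given by \eqref{eq:gamma} for $(h_k,\ell_k)$, and set $G_k=\sigma^2\gamma_k^2/\delta_k^2$. Apply the estimator of Lemma~\ref{lem:LM} to $n_k=\lceil C_1\ell_k+\sqrt{dG_k}\rceil$ stochastic gradients at $y_k$ to obtain $g_k$;
\STATE {\bf Step 2.} Set $\omega_k^2=\sigma^2+C_1\sigma^2(d+\ell_k)/n_k+L\delta_k$ and $I_k=\lceil(600\,\omega_k\gamma_k/\delta_k)^2\rceil$. Compute $(y_{k+1},\hat g_k)=\mathrm{CSS}(h_k,g_k,\ell_k,\omega_k,I_k)$;
\STATE {\bf Step 3.} Let $A_{k+1}$ be the set of $\delta_{k+1}$-minimizers of $h_k+\inner{\hat g_k}{\cdot}$, and set $h_{k+1}=h_k+\iota_{A_{k+1}}$.
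\ENDFOR
\STATE \textbf{Output:} $y_K$.
\end{algorithmic}
\end{algorithm}

Each $h_k$ satisfies (A1), because $A_k$ is compact, convex, and contains a nondegenerate segment. The following lemma controls the size of these domains on every sample path.

\begin{lemma}\label{lem:nest}
For each $k\ge1$, there is $\theta\in\R^d$ with $A_k\subset S_\theta(\delta_k)$.
\end{lemma}

\begin{proof}
Call a set a $\delta$-section of $h_j$ if it is the set of $\delta$-minimizers of $h_j+\inner y\cdot$ for some $y$. The set $A_k$ is a $\delta_k$-section of $h_{k-1}$. It therefore suffices to show that every $\delta$-section of $h_{j+1}$ lies in a $\delta$-section of $h_j$.

Minimizing $h_{j+1}+\inner y\cdot$ means minimizing $h_j+\inner y\cdot$ over $\dom h_j$ subject to one constraint of the form $h_j(x)+\inner{\hat g_j}x\le b$. This constraint is strictly feasible since $\delta_{j+1}>0$. Hence there is a multiplier $\alpha\ge0$ for which the Lagrangian
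\[
(1+\alpha)h_j(x)+\inner{y+\alpha\hat g_j}x-\alpha b
\]
has the same minimum value as the constrained problem. At feasible points, the Lagrangian is at most the objective. So every $\delta$-minimizer of the constrained problem is a $\delta$-minimizer of the Lagrangian, and hence of $h_j+\inner{(y+\alpha\hat g_j)/(1+\alpha)}{\cdot}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), and let $\eps>0$ and $p\in(0,1/128]$. Write $\cG=\cG(\eps,p)$ and
\[
\cE:=K\left[\log\frac Kp+\frac L\eps\Big(W(\eps)^2+R(\eps)^2\log\frac Kp\Big)\right].
\]
Algorithm~\ref{alg:CLM} uses $\cO(\cG+\sqrt{d\,\cG}+\cE)$ samples and returns an $\eps$-solution with probability at least $1-p$. Consequently,
\begin{equation}\label{eq:final}
\Nc=\cO\big(\Ng+\sqrt{d\,\Ng}+\cE\big),
\end{equation}
and both $\Nc$ and $\Ng$ are $\Theta(\cG)$ whenever $\cG\ge d+\cE$.
\end{theorem}

\begin{proof}
We first prove correctness. Fix a minimizer $x_*$ of $\phi$. By (A2) and $-\nabla f(x_*)\in\partial h(x_*)$, every $x\in\dom h$ satisfies
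\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(x_*)\|^2\le2L\big[f(x)-f(x_*)-\inner{\nabla f(x_*)}{x-x_*}\big]\le2L[\phi(x)-\phi_*].
\end{equation}
Apply Lemma~\ref{lem:LM} and Proposition~\ref{prop:CSS} at each stage, conditionally on the past. All their conclusions hold except with probability $\sum_k4\exp(-\ell_k)\le p$. On this event, we show by induction that
\begin{equation}\label{eq:inv}
x_*\in\dom h_k,\qquad\|\nabla f(y_k)-\nabla f(x_*)\|^2\le2L\delta_k.
\end{equation}
For $k=0$, this follows from $\delta_0\ge LD^2$.

Assume \eqref{eq:inv} for some $k<K$, and use the notation of Section~\ref{sec:CSS} for stage $k$. The choice of $I_k$ gives $\eta\le\delta_k/600$. Let $\bar\phi:=I_k^{-1}\sum_t\phi(x_t)$. Since $h_k=h$ on $\dom h_k$, convexity and \eqref{eq:gap} yield
\begin{equation}\label{eq:avg}
0\le\bar\phi-\phi_*\le\frac1{I_k}\sum_t\big[\inner{\nabla f(x_t)}{x_t-x_*}+h(x_t)-h(x_*)\big]\le11M\eta.
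\end{equation}
Split $b_t$ as $[\nabla f(x_t)-\nabla f(x_*)]+[\nabla f(x_*)-\nabla f(y_k)]+[\nabla f(y_k)-g_k]$. By \eqref{eq:coco}, \eqref{eq:inv}, and Lemma~\ref{lem:LM},
\[
M\le1+\frac{6L(\bar\phi-\phi_*)+6L\delta_k+3C_1\sigma^2(d+\ell_k)/n_k}{\omega_k^2}\le7+\frac{66M\eta}{\delta_k}\le7+\frac M8.
\]
Thus $M\le8$, and $\phi(y_{k+1})-\phi_*\le\bar\phi-\phi_*\le88\eta\le\delta_{k+1}$. By \eqref{eq:coco}, the second part of \eqref{eq:inv} holds for $k+1$.

The average in \eqref{eq:avg} is nonnegative. Subtracting it from \eqref{eq:gap} gives $\inner{\bar g}{x_*-x}+h(x_*)-h(x)\le11M\eta$ for all $x\in\dom h_k$. Together with \eqref{eq:dual}, this implies
\[
\inner{\hat g_k}{x_*-x}+h(x_*)-h(x)\le29M\eta\le\delta_{k+1}.
\]
Hence $x_*\in A_{k+1}$, which completes the induction. The last stage gives $\phi(y_K)-\phi_*\le\eps$.

We now count samples. Since $dG_k/n_k\le\sqrt{dG_k}$ and $C_1\ell_k\le n_k$,
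\[
n_k+I_k=\cO\big(G_k+\sqrt{dG_k}+\ell_k+L\gamma_k^2/\delta_k\big).
\]
For $k=0$, we have $\gamma_0^2=\cO(dD^2\ell_0)$ by \eqref{eq:wd}, and $\delta_0\ge d(\sigma D+LD^2)$. This stage therefore costs $\cO(\ell_0)$. For $k\ge1$, put $j=K-k$. Lemmas~\ref{lem:nest} and~\ref{lem:scale} give
\[
\gamma_k^2=\cO\big(2^j[W(\eps)^2+\ell_kR(\eps)^2]\big),\qquad G_k=\cO\big(2^{-j}(1+\log j)\,\cG\big).
\]
The terms $G_k+\sqrt{dG_k}$ thus sum to $\cO(\cG+\sqrt{d\,\cG})$. Since $\ell_k=\cO(\log(K/p))$, the other terms sum to $\cO(\cE)$. The remaining claims follow from Proposition~\ref{prop:gauss} and $\Ng\le\Nc$.
\end{proof}

If $h$ is $\mu$-strongly convex and $\kappa=1+L/\mu$, then \eqref{eq:sc} gives $\cE=\cO(K[(\kappa-1)d+\kappa\log(K/p)])$. By \eqref{eq:final}, heavy tails therefore cost only a constant factor once $\Ng\ge\kappa K[d+\log(K/p)]$. The bound $\Ng=\cO(\cG+d+\cE)$ also shows that the conditions $\cG\ge d+\cE$ and $\Ng\ge d+\cE$ are equivalent up to universal constants in the thresholds, which is the sense in which the latter was used in the introduction. Theorem~\ref{thm:dim} shows that $d$ cannot be replaced by $d^\nu$ for any $\nu<1$, even when $\kappa=1$.

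\section{Conclusions}\label{sec:concl}

We compared Gaussian noise with noise of bounded covariance in stochastic composite optimization. The variance reduction provided by a proximal mapping is not determined by the covariance of the noise, or by any fixed number of its moments. It can bring the Gaussian complexity down to one sample and give no more than a constant gain under another noise with the same covariance. For sample sizes beyond the dimension and the term $\cE$, the full reduction is available for every regularizer.

Three questions remain open. First, we have not determined the exact size of the gap below the threshold. For $L=0$ and $\Ng$ of order $d^\nu$ with $\nu<1$, our bounds place the worst-case exponent of $\Nc$ between $(1+\nu)^2/4$ and $(1+\nu)/2$, ignoring logarithmic terms. Second, all our results concern samples. Algorithm~\ref{alg:CLM} needs a chaining of each domain and is not claimed to run in polynomial time, and neither is the projection onto $X$. It would be useful to know whether a polynomial gap occurs for a regularizer whose proximal mapping is efficiently computable. Third, the term $\cE$ is linear in $\kappa$. We do not know whether it can be accelerated while the statistical term stays optimal.

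\appendix

\section{Technical Results}\label{sec:tech}

The three results below are used only for the upper bound. The first is the theorem of Lugosi and Mendelson \cite{LM1}, specialized to covariance at most $\sigma^2I_d$.

\begin{lemma}\label{lem:LM}
There is a universal constant $C_1\ge1$ with the following property. For $\ell\ge1$ and $n\ge C_1\ell$, there is an estimator $g$ based on $n$ independent copies of a random vector $Y\in\R^d$ such that, whenever $Y$ has covariance at most $\sigma^2I_d$,
\[
\Prob\big(\|g-\E[Y]\|^2\le C_1\sigma^2(d+\ell)/n\big)\ge1-\exp(-\ell).
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_I$ be adapted random variables with $|Y_t|\le1$, and let $\E_t$ denote expectation given the history before time $t$. For $a>0$, with probability at least $1-\exp(-a)$,
\[
\sum_{t=1}^IY_t\le\sum_{t=1}^I\big(\E_t[Y_t]+\E_t[Y_t^2]\big)+a.
\]
\end{lemma}

\begin{proof}
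Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $\E_t[\exp(Y_t)]\le\exp(\E_t[Y_t]+\E_t[Y_t^2])$. Hence $\exp(\sum_t(Y_t-\E_t[Y_t]-\E_t[Y_t^2]))$ has expectation at most one. Apply Markov's inequality.
\end{proof}

The last lemma is a variant of Talagrand's convex hull theorem \cite[Chapter 2]{Tal} that keeps track of the confidence level.

\begin{lemma}\label{lem:atoms}
There is a universal constant $C_0$ with the following property. Let $A\subset\R^d$ be bounded with positive diameter, and let $x_0\in A$, $\ell\ge1$, and $r>0$. Set $\gamma=C_0[w(A)+\sqrt\ell\,\diam(A)]$. Then there are finitely many vectors $v_i$ and numbers $a_i\ge\ell$ satisfying \eqref{eq:atoms} such that every $x\in A$ is within distance $r$ of $x_0+\sum_i\lam_iv_i$ for some $\lam\ge0$ with $\sum_i\lam_i\le1$.
\end{lemma}

\begin{proof}
The majorizing measure theorem \cite{Tal} (see also \cite[Theorem 2.4]{BM}) gives a universal constant $C$ and nonempty sets $B_s\subset A$ with $|B_s|\le2^{2^s}$ such that
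\begin{equation}\label{eq:mm}
\sum_{s\ge0}2^{s/2}\|x-\pi_s(x)\|\le C\,w(A),\qquad\forall x\in A,
\end{equation}
where $\pi_s(x)$ is a nearest point to $x$ in $B_s$. Let $s_0$ be the least integer with $2^{s_0}\ge\ell$. Choose $s_1>s_0$ with $2^{-s_1/2}Cw(A)\le r$, so that $\|x-\pi_{s_1}(x)\|\le r$ on $A$. Define
\[
z_{s_0}(x):=\pi_{s_0}(x)-x_0,\qquad z_s(x):=\pi_s(x)-\pi_{s-1}(x)\quad(s_0<s\le s_1).
\]
These vectors sum to $\pi_{s_1}(x)-x_0$. By \eqref{eq:mm}, the triangle inequality, and $2^{s_0}\le2\ell$, we have $\sum_s2^{(s+2)/2}\|z_s(x)\|\le\gamma$ for a suitable universal $C_0$.

For each level $s$ and each nonzero value $z$ of $z_s$, create an atom with $a_i=2^{s+2}$ and $v_i=\gamma z/(\sqrt{a_i}\,\|z\|)$. To represent $x$, give the atom of $z_s(x)$ the weight $2^{(s+2)/2}\|z_s(x)\|/\gamma$. These weights sum to at most one. Finally, $z_s$ takes at most $2^{2^{s+1}}$ values, so
\[
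\sum_i\exp(-a_i)\le\sum_{s\ge s_0}\exp(-2^{s+1})\le2\exp(-2\ell)\le\exp(-\ell).\qedhere
\]
\end{proof}

\end{document}
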